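\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\begin{document}

\title{Adaptive Probing and Scheduling with Many Clients Has Approximation Threshold $1-1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every probe of an access point shortens the time left for data, so a controller must decide both what to probe next and when to stop. The resulting objective is the product of two dependent random quantities, the remaining time and the rate found. The classical guarantees for stochastic submodular maximization do not cover such a product. We determine its approximability. For any number of clients and general rate distributions, we give a polynomial-time algorithm that obtains a $1-1/e-\eps$ fraction of the throughput of the optimal fully adaptive policy. Unprobed access points may be scheduled, probing times may be random and correlated with the rates, and the scheduling reward may be any monotone submodular function. No larger constant is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, while non-adaptive probing and greedy ordering with optimal stopping cannot exceed $1/2$. The proof compresses an arbitrary adaptive policy into a signaling tree of bounded size, on which policies can be mixed linearly. We also obtain logarithmic approximation regret when the distributions are unknown.
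\end{abstract}

\section{Introduction}
In a dense millimeter-wave WLAN, beam training reveals the rates that an access point (AP) can offer, but it uses airtime. Xu, Zhang and Zheng~\cite{xzz} model this tradeoff for one client. The controller probes $k$ APs, selects a probed or unprobed AP, and earns its rate multiplied by $1-k/K$. They give an $\frac{e-1}{2e-1}$-approximation to the best \emph{non-adaptive} policy. For adaptive probing, they order the APs greedily and compute the best stopping rule for that order. They prove this optimal for Bernoulli rates and give no guarantee for general rates.

The question behind their work is how much of the best adaptive throughput an efficient controller can obtain in a whole network. There, one probe reveals the rates from an AP to all clients, and the value of the best schedule is a submodular function of what has been found. With a fixed probing budget, the answer for such functions is $1-1/e$~\cite{an,gk}. With probing overhead, however, a good policy stops early on the runs where it has been lucky. A guarantee on the expected value after each fixed number of probes does not capture this correlation. Known approximation schemes for adaptive problems~\cite{flx,ss} do capture it, but they summarize the past by a state with boundedly many values. With many clients, the usefulness of the next AP depends on the entire set of earlier outcomes.

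We show that the threshold is nevertheless $1-1/e$. Our contributions are as follows.
\begin{itemize}
\item We give a $(1-1/e-\eps)$-approximation to the optimal adaptive policy, for any number of clients (Theorem~\ref{thm:linear}). It follows from a result for arbitrary submodular rewards, random probing times and overhead functions (Theorem~\ref{thm:main}).
\item We prove that the constant is optimal for the overhead $1-k/K$ (Theorem~\ref{thm:hard}), and that the two approaches of~\cite{xzz} cannot exceed $1/2$ (Observation~\ref{obs:half}).
\item For unknown distributions and finitely many contexts, we obtain $O(\log T)$ approximation regret at this ratio against the adaptive optimum (Theorem~\ref{thm:online}).
\end{itemize}

The main step is structural. We consider policies in which a probed AP may emit a \emph{signal}, and only signals affect later decisions. Once the law of the signal sequence is fixed, the choice of which APs to probe and which outcomes emit which signals forms a polytope. Given the signals, the outcomes are almost independent, so the continuous greedy method applies. We prove that a signal tree whose size depends only on $\eps$ suffices to compete with every adaptive policy, and that the factor $1-1/e$ is paid only once.

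The running time is a fixed polynomial multiplied by a constant $C(\eps)$. Our bound on $C(\eps)$ involves iterated towers of exponentials. The result therefore locates the threshold but does not yet give a practical controller.

\section{Related Work}
\noindent{\bf Probing with overhead}: Joint probing and transmission has been studied with a multiplicative overhead in~\cite{cp,xzz} and with additive costs in~\cite{gms}. A multi-user model appears in~\cite{pucs}, again with ratio $\frac{e-1}{2e-1}$ against a non-adaptive benchmark. Approximation schemes are known for adaptive selection of a single item~\cite{flx,ss} and, with slightly enlarged capacity, for stochastic knapsack with additive rewards~\cite{bgk,ly}. We borrow from~\cite{bgk,ly,flx} the idea of cutting a policy into blocks in which a significant event is unlikely.

\vspace{1ex}
\noindent{\bf Stochastic submodular maximization}: The ratio $1-1/e$ against adaptive policies is known under cardinality and matroid constraints~\cite{an,gk}. Constant adaptivity gaps hold under prefix-closed constraints~\cite{gns,bsz}. Smaller constant ratios are known for a hard budget with costs correlated with the outcomes~\cite{tang,yang}. In none of these models is the reward multiplied by a function of the stopping time. We use continuous greedy~\cite{ccpv}, whose comparison with adaptive policies goes back to~\cite{an}, together with Poisson rounding~\cite{dry} and color coding~\cite{ayz}. The way we merge subtrees is a discretization of the nested distributions of multistage programming~\cite{pflug}. To our knowledge, the signaling relaxation and Lemmas~\ref{lem:round} and~\ref{lem:compress} are new.

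\vspace{1ex}
\noindent{\bf Learning adaptive policies}: Semi-bandit learning of adaptive policies is treated in~\cite{agnz,zn,hg,hks}. That line of work addresses the statistical problem. Our contribution is the offline algorithm, and our online result follows from it by standard estimates.

\section{System Model and Problem Formulation}

\subsection{Probing and scheduling with many clients}\label{sec:physical}
A round has unit length. Let $A$ be a set of $N$ APs. AP $a$ has a random \emph{outcome} $Y_a$ in an explicitly listed finite set $\Omega_a$. These sets are disjoint, the $Y_a$ are independent, and $p_\omega=\Pr(Y_a=\omega)$ for $\omega\in\Omega_a$. An outcome $\omega$ specifies a nonnegative rate to each client and a probing time $c_\omega\in[0,1]$.

A policy probes distinct APs one at a time and sees each outcome. It stops after some total probing time $\tau$ and assigns clients to APs, probed or not. Each client uses at most one AP, and each AP serves at most a prescribed number of clients. The throughput is $(1-\tau)^+$ times the sum of the assigned rates. With one client and $c_\omega=1/K$, this is the model of~\cite{xzz}.

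The best assignment uses the mean rates of the unprobed APs. Let the \emph{default} $\bot_a$ stand for AP $a$ with its mean rates, and set $c_{\bot_a}=0$. Outcomes and defaults are both called \emph{elements}. For a multiset $X$ of elements, let $f(X)$ be the maximum total rate when every member of $X$ acts as a separate AP. Let $Z$ consist of the outcomes of the probed APs and the defaults of the others. The expected throughput is then $\E[(1-\tau)^+f(Z)]$.

\subsection{Submodular rewards and general overhead}
Write $f(\omega|X)=f(X+\omega)-f(X)$. We use only oracle access to $f$ and two properties.
\begin{itemize}
\item[(A1)] $f(\emptyset)=0$, and $f(\omega|X)$ is nonnegative and nonincreasing in $X$.
\item[(A2)] $f(\bot_a|X)\le\sum_{\omega\in\Omega_a}p_\omega f(\omega|X)$ for all $a$ and $X$.
\end{itemize}
For assignments, (A1) is the submodularity of maximum-weight matching in the vertices of one side~\cite{shapley}. Property (A2) is Jensen's inequality, since the value is convex in the rates of the added AP. Any normalized monotone submodular set function of the outcomes also qualifies, if we ignore defaults and multiplicities.

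When $X$ is listed in some order, the \emph{increment} of a member is its marginal value given its predecessors. The increments sum to $f(X)$. By (A1), deleting some members lowers $f$ by at most the sum of their increments.

An \emph{overhead function} is a nonincreasing $d:\mathbb R\to[0,1]$ with $d(t)=0$ for $t>1$. The linear overhead is $d(t)=\min\{1,(1-t)^+\}$. Define
\[
r(\pi;s)=\E[d(\tau-s)f(Z)],\qquad \OPT=\max_\pi r(\pi;0).
\]
Call a policy \emph{timely} if it starts no probe after time $1$. Some optimal policy is deterministic and timely. With $S$ denoting the set of outcomes seen, let
\[
U=f(\{\bot_a:a\in A\})+\max_{\pi\text{ timely}}\E f(S).
\]
Every timely policy has $\tau\le2$ and $\E f(Z)\le U$. Also $\OPT\le U$ and $\E f(Y_a)\le U$. We assume $U>0$.

\subsection{Non-adaptive and greedy probing}
\begin{observation}\label{obs:half}
Under the linear overhead, neither non-adaptive probing nor the greedy order with optimal stopping guarantees a ratio above $1/2$.
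\end{observation}
\begin{IEEEproof}
Let $c_\omega=1/K$ and $p=K^{-2}$, and let each AP serve one client. Each of $K$ APs offers one common client rate $1$ with probability $p$, and rate $0$ otherwise. Each of $K$ further APs has $K$ private clients and offers rate $p'=(1+2/K)p$ to a uniformly random one of them.

Any fixed set of $k$ probes earns at most $(1-k/K)(k+2)p'\le(1+o(1))Kp/4$. The greedy order starts with the second group, along which $f$ is deterministic, so it obeys the same bound. Probing the first group until a success earns $\sum_{k\le K}p(1-p)^{k-1}(1-k/K)=(1-o(1))Kp/2$.
\end{IEEEproof}

\section{The Offline Case}
In this section the distributions are known. We fix $\eps\le1/10$ with $1/\eps$ an integer, and put $\rho=\eps^3$. The integer $M=M(\eps)$ is supplied by Lemma~\ref{lem:compress}. For a nonnegative vector $y$, let $|y|$ be the sum of its entries.

\subsection{Templates and their polytopes}
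A \emph{random coloring} gives each AP, independently, each of the colors $1,\dots,M$ with probability $\eps/M$, and color $0$ otherwise. Nonzero colors serve to isolate the few most influential APs.

A \emph{template} is a rooted tree with $n$ nodes and the following data, which do not refer to any AP.
\begin{itemize}
\item Each non-root node $v$ has a probability $q_v>0$, and these sum to one over siblings. Let $Q_v$ be their product along the path to $v$.
\item Each internal node is a \emph{chance}, \emph{single} or \emph{race} node. A single node has a color in $\{0,\dots,M\}$. A race node has color $0$.
\item A race node $v$ has a budget $t'_v\in[0,1]$ and one distinguished \emph{silent} child, whose probability we write as $1-s_v$.
\item The other children of race nodes, and all children of single nodes, are \emph{signal children}. A signal child $v$ has an allowance $t_v\in[0,1]$.
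\end{itemize}
On every root-to-leaf path we require that no nonzero color occurs twice and that
\begin{equation}\label{eq:rare}
\sum_{\text{races }v}s_v^2+\sum_{\text{races }v\text{ left by a signal}}s_v\le\eps .
\end{equation}
For a leaf $\ell$, let $\tau_\ell$ be the sum of the budgets and allowances on its path, and let $d_\ell=d(\tau_\ell-4\eps)$. A template is \emph{small} if $n\le M$ and all its numbers are rationals with denominator at most $M$.

Fix a coloring and a template, and let $\kappa=\eps/n^2$. We introduce three kinds of nonnegative variables.
\begin{itemize}
\item For a single or race node $v$, $x_v(a)$ is the probability of probing $a$ at $v$. It is zero unless $a$ has the color of $v$.
\item For a race node $v$, $u_v(\omega)$ is the probability of seeing outcome $\omega$ at $v$ without its signaling.
\item For a signal child $v'$, $y_{v'}(\omega)$ is the probability that the signal came from outcome $\omega$, given that $v'$ is entered.
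\end{itemize}
At other nodes these variables are zero. For all single or race nodes $v$, signal children $v'$ of $v$, APs $a$ and $\omega\in\Omega_a$, we impose:
\begin{itemize}
\item[(P1)] $u_v(\omega)+\sum_{v'}q_{v'}y_{v'}(\omega)=x_v(a)p_\omega$.
\item[(P2)] $|y_{v'}|\le1$, and $y_{v'}(\omega)=0$ if $c_\omega>t_{v'}$. If $v$ has color $0$, then $y_{v'}(\Omega_a)\le\kappa$.
\item[(P3)] At a race, $u_v(\omega)=0$ if $c_\omega>\rho$, and $\sum_\omega c_\omega u_v(\omega)\le t'_v$, summed over all outcomes.
\item[(P4)] On each root-to-leaf path, $\sum_{\text{races }v}x_v(a)\le1$.
\end{itemize}
At a single node, (P1) and (P2) give $|x_v|\le1$, and also $x_v(a)\le\kappa$ if its color is $0$.

A solution defines a vector $z_\ell$ over the elements for each leaf $\ell$. With sums taken along the path to $\ell$, set
\[
z_\ell(\omega)=\sum_v\big(u_v(\omega)+y_v(\omega)\big)
\]
for outcomes. If $a$ has color $0$, set $z_\ell(\bot_a)=1-\sum_{\text{races }v}x_v(a)$. Otherwise set $z_\ell(\bot_a)=0$ if the color of $a$ occurs on the path, and $z_\ell(\bot_a)=1$ if it does not. The tuples $z=(z_\ell)_\ell$ obtained in this way form a nonempty polytope $\mathcal P$, and $|z_\ell|\le N+n$.

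For a nonnegative vector $y$ over the elements, let $R_y$ be a multiset with independent Poisson multiplicities of means $y(\omega)$. Our objective is
\[
\Phi(z)=\sum_\ell Q_\ell\,d_\ell\,G(z_\ell),\quad\text{where } G(y)=\E f(R_y).
\]

\begin{lemma}\label{lem:poisson}
(a) We have $\partial_\omega G(y)=\E f(\omega|R_y)$, and for $y'\ge0$,
\[
e^{-|y'|}\langle\nabla G(y),y'\rangle\le G(y+y')-G(y)\le\langle\nabla G(y),y'\rangle .
\]
(b) Let $W$ be a sum of independent random multisets, each with at most one member. If the expected multiplicities of $W$ are at least $y$, then $\E f(W)\ge G(y)$.
\end{lemma}
\begin{IEEEproof}
For fixed $X$, (A1) gives $\E f(X+R_{y'})-f(X)\le\sum_\omega y'(\omega)f(\omega|X)$. The event that $R_{y'}$ has exactly one member shows that the left side is at least $e^{-|y'|}$ times the right side. Taking $X=R_y$ proves (a). The upper bound also says that replacing a random singleton of law $y'$ by $R_{y'}$ cannot raise the expected value. Doing so for each summand proves (b), because $G$ is nondecreasing.
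\end{IEEEproof}

\subsection{The algorithm}
Algorithm~\ref{alg:main} runs continuous greedy on every small template and keeps the best result. Algorithm~\ref{alg:policy} turns that result into a policy.

\begin{algorithm}[!t]
\caption{Offline adaptive probing via templates}\label{alg:main}
\begin{algorithmic}[1]
\Require distributions $p$; oracles for $f$ and $d$; accuracy $\eps$
\State Draw $2(M/\eps)^M/\eps$ random colorings
\For{each coloring and each small template}
\State $z^0\leftarrow0$, $m\leftarrow(N+n)/\eps$
\For{$i=0$ to $m-1$}
\State Compute a sampled estimate $\hat w^i$ of $\nabla\Phi(z^i)$
\State $\bar z^i\leftarrow\arg\max_{z\in\mathcal P}\langle\hat w^i,z\rangle$
\State $z^{i+1}\leftarrow z^i+\bar z^i/m$
\EndFor
\State Give $z^m\in\mathcal P$ the score $\frac1m\sum_i\langle\hat w^i,\bar z^i\rangle$
\EndFor
\State Run Algorithm~\ref{alg:policy} on the solution with the highest score
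\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!t]
\caption{The policy of a solution $(x,u,y)$}\label{alg:policy}
\begin{algorithmic}[1]
\State For every single node $v$, independently draw an AP $a_v$ from $x_v$ (none with probability $1-|x_v|$). The APs drawn at color-$0$ nodes are \emph{reserved}. Stop if an AP is reserved twice.
\State Draw independent uniform $\psi_a\in(0,1]$ for all $a$.
\State Walk from the root to a leaf by the rules below, then stop. An AP $a$ with outcome $\omega$ at node $v$ signals child $v'$ with probability $q_{v'}y_{v'}(\omega)/(x_v(a)p_\omega)$. It signals at most one child.
\State \emph{Chance node}: choose a child according to $q$.
\State \emph{Single node} $v$: probe $a_v$ and follow its signal. If there is no $a_v$, choose $v'$ with probability proportional to $q_{v'}(1-|y_{v'}|)$.
\State \emph{Race node} $v$: probe every $a$ with $\psi_a-\sum_{v''}x_{v''}(a)\in(0,x_v(a)]$, summed over the races $v''$ strictly above $v$. If $a$ is reserved, simulate its outcome instead. A dummy source also signals at most one child, choosing signal child $v'$ with probability $q_{v'}(1-|y_{v'}|)$. With no signal go to the silent child, with one signal follow it, and with several stop.
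\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f$ satisfy (A1) and (A2), and let $d$ be any overhead function. For every $\eps>0$, a randomized algorithm running in time $C(\eps)$ times a fixed polynomial in the input size produces a policy $\pi$ with
\[
r(\pi;\eps)\ge(1-1/e)\,\OPT-\eps U .
\]
The expectation in $r$ includes the randomness of the algorithm.
\end{theorem}

The proof rests on two lemmas, which we prove in the next two subsections.

\begin{lemma}[Rounding]\label{lem:round}
For every coloring, template and $z\in\mathcal P$, the policy of Algorithm~\ref{alg:policy} satisfies $r(\pi;11\eps)\ge(1-6\eps)\Phi(z)$.
\end{lemma}

\begin{lemma}[Compression]\label{lem:compress}
There is a computable $M=M(\eps)$ such that, for every instance, the following holds with probability at least $\frac12(\eps/M)^M$ over the coloring. There are a small template and $z^\star\in\mathcal P$ with
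\begin{equation}\label{eq:key}
\Phi(z)+\langle\nabla\Phi(z),z^\star\rangle\ge\OPT-13\eps U\quad\text{for all }z\ge0 .
\end{equation}
\end{lemma}

Lemma~\ref{lem:compress} does not assert that the policy of $z^\star$ is nearly optimal. It gives only the inequality that continuous greedy needs, which is why the factor $1-1/e$ is lost just once.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Since $0\le f(\omega|R)\le f(\omega)$, Hoeffding's inequality lets us estimate each $\partial_\omega G$ within $\eps f(\omega)/((n+1)N)$, with total failure probability at most $\eps$. For $z\in\mathcal P$ and $\omega\in\Omega_a$, (P1) gives
\[
\sum_\ell Q_\ell z_\ell(\omega)=\sum_vQ_vx_v(a)p_\omega\le np_\omega .
\]
Moreover $\E f(Y_a)\le U$ and $f(\bot_a)\le U$. Hence $\langle\hat w^i,z\rangle$ is within $\eps U$ of $\langle\nabla\Phi(z^i),z\rangle$ for all $z\in\mathcal P$.

By Lemma~\ref{lem:poisson}(a), $\Phi(z^{i+1})-\Phi(z^i)$ lies between $1-\eps$ and $1$ times $\frac1m\langle\nabla\Phi(z^i),\bar z^i\rangle$. Thus every score lies between $\Phi(z^m)-\eps U$ and $\Phi(z^m)/(1-\eps)+\eps U$.

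With probability at least $1-\eps$, some coloring and template satisfy~\eqref{eq:key}. For that pair,
\[
\Phi(z^{i+1})-\Phi(z^i)\ge\tfrac{1-\eps}{m}\big(\OPT-15\eps U-\Phi(z^i)\big),
\]
so $\Phi(z^m)\ge(1-e^{-(1-\eps)})(\OPT-15\eps U)$. The solution with the highest score therefore has $\Phi\ge(1-1/e)\OPT-O(\eps)U$. Apply Lemma~\ref{lem:round} and divide $\eps$ by an absolute constant. The number of colorings and templates depends only on $\eps$, and each step solves a linear program of polynomial size.
\end{IEEEproof}

\begin{theorem}\label{thm:linear}
Under the linear overhead with $c_\omega\le1/2$, a policy with $r(\pi;0)\ge(1-1/e-\eps)\OPT$ can be computed within the same time bound.
\end{theorem}
\begin{IEEEproof}
Split the probes of a timely policy into four groups, according to the quarter of $[0,1]$ in which they start. One group can be executed alone by simulating the earlier probes. This takes time at most $3/4$, so the outcomes of the group have expected value at most $4\,\OPT$. Probing nothing earns the value of all the defaults. Hence $U\le17\,\OPT$.

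Splitting at time $1$ in the same way gives $\E[f(Z)\one\{\tau\le1+\eps\}]\le2U$ for every policy. Therefore $r(\pi;0)\ge r(\pi;\eps)-2\eps U$. Now apply Theorem~\ref{thm:main} with $\eps/51$.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:linear} covers $c_\omega=1/K$ for $K\ge2$, and for $K=1$ it is optimal not to probe. Its proof applies to every fixed Lipschitz overhead function with $d(3/4)>0$.
\end{remark}

\subsection{Proof of the rounding lemma}
Fix a leaf $\ell$ with $d_\ell>0$, so that $\tau_\ell\le2$. Unless stated otherwise, nodes below lie on the path to $\ell$. We show that
\begin{equation}\label{eq:leaf}
\E\big[f(Z)\one\{\text{reach }\ell,\ \tau\le\tau_\ell+7\eps\}\big]\ge(1-6\eps)Q_\ell G(z_\ell).
\end{equation}
On this event $d(\tau-11\eps)\ge d_\ell$, so summing over the leaves proves the lemma.

If no AP is reserved twice, no AP is really probed twice. We may therefore think of the races as sharing one independent copy of the outcomes, and of each single node as having its own copy.

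\emph{A reference experiment.} Each color-$0$ AP $a$ has a \emph{record} of what it would do in the races on the path. It signals $v'$ with outcome $\omega$ with probability $q_{v'}y_{v'}(\omega)$. It shows $\omega$ without signaling with probability $\sum_vu_v(\omega)$. It takes no part with probability $z_\ell(\bot_a)$, in which case its record is $\bot_a$. The records and the dummy sources are independent.

Let $\sigma$ denote the total signaling probability of a source. For an AP, $\sigma\le\kappa n$ by (P2). For the dummy at $v$, $\sigma\le s_v$. Each $\sigma$ is at most $1/2$, and summing over all sources gives
\begin{equation}\label{eq:sigma}
\sum\sigma=\sum_vs_v,\qquad\sum\sigma^2\le\eps+\sum_vs_v^2 .
\end{equation}

The reference experiment makes the following independent draws:
\begin{itemize}
\item for each color-$0$ AP $a$, an element $\zeta_a$ distributed as its record conditioned on not signaling;
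\item for each signal child $v$ on the path, an outcome $\xi_v$ from $y_v$, which is empty with probability $1-|y_v|$;
\item for each color-$0$ single node $v$ off the path, an AP $a_v$ from $x_v$.
\end{itemize}
Call the color-$0$ APs drawn in the last two items \emph{special}. There are at most $n$ such draws, and each yields any given AP with probability at most $\kappa$. Let $\mathcal D$ be the event that they yield distinct APs.

Fix values of the $\xi_v$ and $a_v$ in $\mathcal D$, and values of $\zeta_a$ for the APs that supply no race signal. Consider the event that the policy makes these reservations, reaches $\ell$ through these signals, and has these records. An empty $\xi_v$ corresponds to a dummy signal or to a single node with no AP. By independence, the probability of this event is the reference probability of the same values multiplied by at least
\[
\prod_{v\text{ not a silent child}}q_v\ \prod_{\text{sources}}(1-\sigma)\ \ge\ e^{-2\eps}Q_\ell .
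\]
Here we used $1-\sigma\ge e^{-\sigma-\sigma^2}$, $1-s_v\le e^{-s_v}$, \eqref{eq:rare} and~\eqref{eq:sigma}.

Let $W$ consist of all $\zeta_a$, all $\xi_v$, and the defaults of the APs whose nonzero color is absent from the path. By Lemma~\ref{lem:poisson}(b), $\E f(W)\ge G(z_\ell)$. Obtain $W'$ from $W$ by deleting $\zeta_a$ for each special $a$. On the event above, $Z\supseteq W'$ and $\tau\le\sum_vt_v+C$, where $C=\sum_ac_{\zeta_a}$. It remains to bound three losses in the reference experiment.

\emph{Deletions.} List the $\zeta_a$ first. Their increments are then independent of the special APs. So $\E[f(W)-f(W')]\le n\kappa\,\E f(W)\le\eps\,\E f(W)$.

\emph{Collisions.} Fix two special draws. By subadditivity, $f(W)$ is at most the sum of three terms: the values of the outcomes of these two draws, if any, and the value of the rest of $W$. Given any one term, the two APs coincide with probability at most $\kappa$. Summing over pairs,
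\[
\E[f(W)\one_{\mathcal D^c}]\le\tfrac32n^2\kappa\,\E f(W)\le2\eps\,\E f(W).
\]

\emph{Overtime.} Let $t'=\sum_vt'_v\le2$. By (P3), $\E C\le t'/(1-\eps)$ and $c_{\zeta_a}/\eps^2\le\eps$. Since $e^x\le1+(1+\eps)x$ on $[0,\eps]$,
\[
\E e^{C/\eps^2}\le e^{(t'+6\eps)/\eps^2}.
\]
Tilt the measure by $e^{C/\eps^2}$. The $\zeta_a$ remain independent, and each probability in the law of $\zeta_a$ grows by a factor of at most $e^\eps$. Now keep each tilted $\zeta_a$ independently with probability $e^{-\eps}$. This retains at least an $e^{-\eps}$ fraction of the expected value, and the result can be coupled to lie inside the untilted $W$. So the tilted mean of $f(W)$ is at most $e^\eps\,\E f(W)$, and
\[
\E[f(W)\one\{C>t'+7\eps\}]\le e^{\eps-1/\eps}\,\E f(W)\le\eps\,\E f(W).
\]

The left side of~\eqref{eq:leaf} is thus at least $e^{-2\eps}(1-4\eps)Q_\ell G(z_\ell)$, which proves Lemma~\ref{lem:round}.\hfill$\blacksquare$

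\subsection{Proof of the compression lemma}
Steps 1--3 build a template from an optimal policy and two parameters $\delta,\beta\in(0,1]$. Step 4 chooses the parameters. Steps 5 and 6 construct $z^\star$ and prove~\eqref{eq:key}.

\vspace{1ex}
\noindent{\bf Step 1: Truncating the optimal policy.}
Start from a deterministic timely optimal policy. Stopping it early, on an event of probability $p$, loses at most $pU$. Indeed, stopping cannot lower $d$ or remove a default. Given the history, the omitted probes form a timely policy, so their outcomes have expected value at most $U$.

Let $\pi_1$ stop as soon as $f(S)\ge U/\eps$, which happens with probability at most $\eps$. Let $\Delta(\omega)$ be the increment of an outcome in the order of probing. Then $\E\sum_\omega\Delta(\omega)\le U$.

Along a run, call an outcome $\omega$ \emph{loud} if
\[
c_\omega>\rho\quad\text{or}\quad f(\omega|L)>\delta U,
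\]
where $L$ is the set of loud outcomes seen so far. Otherwise call it \emph{quiet}. A quiet outcome has $\Delta(\omega)\le\delta U$. Before the last probe, $f(S)<U/\eps$ and the elapsed time is at most $1$. So $\pi_1$ sees at most $n_L=1/(\eps\delta)+1/\rho+1$ loud outcomes.

The current \emph{load} of an unprobed AP $a$ is $\Pr(Y_a\text{ is loud})+\E c_{Y_a}$. By (A1), an outcome that would be quiet now would also be quiet later. Loads therefore never increase. The expected total load of the probes of $\pi_1$ is at most $n_L+2$. Put
\[
\Lambda=(n_L+2)/\eps,\qquad\eta=\eps/(9\Lambda),\qquad\theta=1-2\eta .
\]

Let $h_a$ be the probability that $\pi_1$ probes $a$ while its load exceeds $\eta$, or sees a loud outcome of $a$. Then $\sum_ah_a\le(n_L+2)/\eta+n_L$. Hence the size of $B=\{a:h_a>\beta\}$ is bounded in terms of $\eps,\delta,\beta$. A probe is \emph{solo} if its AP is in $B$ or has load above $\eta$. Otherwise it is \emph{bulk}.

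The \emph{quiet time} of a probe is its duration if its outcome is quiet, and zero otherwise. Let $V$ be the running sum, over bulk probes, of conditional expected quiet time minus actual quiet time. This is a martingale with total variance at most $2\rho$.

Let $\pi_2$ be $\pi_1$ stopped as soon as the total load exceeds $\Lambda$ or $V>\eps$. By Markov's inequality and Doob's maximal inequality, this happens with probability at most $\eps+2\rho/\eps^2=3\eps$. Thus
\begin{equation}\label{eq:trunc}
r(\pi_2;0)\ge\OPT-4\eps U .
\end{equation}
Under $\pi_2$, the total load is at most $\Lambda+2$ and $V\le\eps+\rho$.

\vspace{1ex}
\noindent{\bf Step 2: A tree of bounded depth.}
We represent $\pi_2$ by a tree $\mathcal B$, built recursively from the empty history.

If $\pi_2$ stops, create a leaf. If its next probe is solo, create a single node with one child per outcome. The node has color $i$ if the AP is the $i$th member of $B$, and color $0$ if the AP is not in $B$.

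Otherwise create a chance node that draws a \emph{plan}. To draw it, run $\pi_2$ forward with each outcome conditioned on being quiet. End the plan when $\pi_2$ stops, when its next probe is solo, or when the planned load reaches $\eta$. The load of a plan is at most $2\eta$.

Each plan $a_1,\dots,a_k$ becomes a race node. Let $\lambda_i$ be the probability that $a_i$ is loud. For each loud $\omega\in\Omega_{a_i}$, create a signal child of probability
\begin{equation}\label{eq:edge}
p_\omega\prod_{j<i}(1-\lambda_j)\in[\theta p_\omega,\,p_\omega].
\end{equation}
At this child the history is extended by the planned outcomes of $a_1,\dots,a_{i-1}$ and then by $\omega$. The silent child has probability $\prod_j(1-\lambda_j)$ and extends the history by the whole plan. The factors $1-\lambda_j$ cancel the conditioning, so a random path in $\mathcal B$ generates exactly the law of $\pi_2$.

An AP is \emph{fresh} in the first plan on the path that contains it. It is \emph{skipped} if it comes after the signaling AP in that plan. A skipped AP may be planned again. Since loads do not increase, it is never probed solo.

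A path has at most $(\Lambda+2)/\eta+|B|$ single nodes and at most $n_L$ races left by a signal. Every other race has load at least $\eta$ or is followed by a single node or a leaf. So the depth of $\mathcal B$ is at most some integer $H$ depending only on $\eps,\delta,\beta$.

The allowance of a signal child is the duration of its outcome. The budget of a race is the total expected quiet time of its fresh APs. Round both up to multiples of $\eps/H$. On every path,
\begin{equation}\label{eq:time}
\text{allowances}+\text{budgets}\le\tau+4\eps .
\end{equation}
To see this, note that the unrounded allowances add up to the time of the solo probes and the loud bulk probes. Planned APs that are eventually probed contribute to the budgets at most the quiet bulk time plus $V$, because expected quiet times do not decrease. Planned APs that are never probed were skipped, so they contribute at most $2\eta n_L\le\eps$. Rounding adds at most $\eps$.

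\vspace{1ex}
\noindent{\bf Step 3: Merging subtrees.}
Let $\gamma=\eta/H$. The \emph{tag} of a node lists its kind, color, allowance and budget, and whether it is a signal child or a silent child. We define \emph{types} from depth $H$ upward. The type of a leaf is its tag.

For an internal node $b$, let $\mu_b$ be the law of the type of its child, on the finite set $\Sigma$ of possible types one level down. Round $(1-\gamma)\mu_b$ up to multiples of $1/\lceil|\Sigma|/\gamma\rceil$. The total is still at most one, and we add the remainder to one positive entry. This gives a distribution $\nu_b\ge(1-\gamma)\mu_b$ with the same support as $\mu_b$. The type of $b$ is its tag together with $\nu_b$.

The type of the root unfolds into a tree $\mathcal T$. A node of $\mathcal T$ has one child for each type in the support of its distribution $\nu$, with the probability given by $\nu$. Each node of $\mathcal B$ has an \emph{image} in $\mathcal T$, determined by the types along its path.

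Every path of $\mathcal T$ is the image of a path of $\mathcal B$, because supports were preserved. So no nonzero color repeats. Also $s_v\le2\eta+\gamma\le3\eta$, and on each path
\[
\sum_vs_v\le\Lambda+2+2\eta n_L+H\gamma\le\Lambda+4 .
\]
The left side of~\eqref{eq:rare} is then at most $3\eta(\Lambda+4+n_L)\le\eps$. Thus $\mathcal T$ is a template.

By induction over the levels, there is a computable $\bar n(\delta,\beta)$, depending also on $\eps$ but not on the instance, that bounds $|B|$, the number of nodes of $\mathcal T$, all its denominators, and every $1/Q_v$.

\vspace{1ex}
\noindent{\bf Step 4: Choosing the parameters and the coloring.}
For each $\delta$, define $\beta_0=1$ and
\[
\beta_{j+1}=\min\{\beta_j/2,\ \eps/\bar n(\delta,\beta_j)^3\},
\]
and let $\bar n(\delta)=\max_{j<1/\eps}\bar n(\delta,\beta_j)$. Next define $\delta_0=1$ and
\[
\delta_{i+1}=\min\{\delta_i/2,\ \eps^2/\bar n(\delta_i)\},
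\]
and let $M=\max_{i<1/\eps}\bar n(\delta_i)$.

Neither $\pi_1$ nor $\Delta$ depends on the parameters. By pigeonhole, for some $i<1/\eps$ the increments of $\pi_1$ in $(\delta_{i+1}U,\delta_iU]$ have expected sum at most $\eps U$. Set $\delta=\delta_i$ and $\delta'=\delta_{i+1}$. This fixes the numbers $h_a$.

Likewise, for some $j<1/\eps$ the outcomes of the APs in $B'=\{a:\beta_{j+1}<h_a\le\beta_j\}$ have expected total increment at most $\eps U$. Set $\beta=\beta_j$ and write $\bar n=\bar n(\delta,\beta)$. The template $\mathcal T$ is now small, and
\begin{equation}\label{eq:gaps}
\delta'\le\eps^2/\bar n,\qquad h_a\le\eps/\bar n^3\ \text{ for }a\notin B\cup B'.
\end{equation}

From now on $Z$ and $\tau$ refer to $\pi_2$. Extend $\Delta$ to all of $Z$ by listing the defaults last, in a fixed order. Call an AP \emph{miscolored} if it is outside $B$ and has a nonzero color. Call the coloring \emph{good} if the $i$th member of $B$ has color $i$ for every $i$, and the elements of miscolored APs have expected total increment at most $2\eps U$.

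The policy $\pi_2$ does not depend on the coloring, and each AP outside $B$ is miscolored with probability $\eps$. By independence and Markov's inequality, the coloring is good with probability at least $\frac12(\eps/M)^M$. Fix a good coloring. Call an AP \emph{active} if it is neither miscolored nor in $B'$.

\vspace{1ex}
\noindent{\bf Step 5: The solution $z^\star$.}
We couple the two trees. Walk on $\mathcal B$, but before each step \emph{die} with probability $\gamma$. On dying at $b$, move the image according to $(\nu_b-(1-\gamma)\mu_b)/\gamma$, and afterwards follow the probabilities of $\mathcal T$.

Whatever the past, the image then moves with exactly the probabilities of $\mathcal T$. This has the following consequence.
\begin{itemize}
\item[($*$)] An event determined by the time the image reaches $v$ has the same probability given $v$ as given any leaf below $v$.
\end{itemize}

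For a race $b$ of $\mathcal B$, let $F(b)$ be its set of active fresh APs. For a single node $b$, let $F(b)$ contain its AP if that AP is active, and be empty otherwise. Let $\Pr_v$ denote probability given that the image reaches $v$. Let $b$ be the position of the walk at that moment, with $F(b)=\emptyset$ if it has died. Write $\omega\to v'$ if outcome $\omega$ leads from $b$ to a signal child with image $v'$. With $\theta'=\theta(1-\gamma)$ and $\omega\in\Omega_a$, define
\begin{align*}
x_v(a)&=\theta'\,{\Pr}_v(a\in F(b)),\\
u_v(\omega)&=\theta'p_\omega\,{\Pr}_v(a\in F(b),\ \omega\text{ quiet})\quad\text{at races},\\
q_{v'}y_{v'}(\omega)&=\theta'p_\omega\,{\Pr}_v(a\in F(b),\ \omega\to v').
\end{align*}
The color restrictions, (P1) and (P3) hold by construction. An AP is fresh at most once on a path, so ($*$) gives (P4).

By~\eqref{eq:edge}, $y_{v'}(\omega)$ lies between $\theta$ and $1$ times the probability, given $v'$, that the walk entered $v'$ alive through outcome $\omega$ of an AP in $F(b)$. This gives the first two conditions of (P2). At a color-$0$ node it also gives $Q_{v'}y_{v'}(\Omega_a)\le h_a$, and only APs outside $B\cup B'$ occur there. So $y_{v'}(\Omega_a)\le\eps/\bar n^2\le\kappa$ by~\eqref{eq:gaps}. The solution is feasible. Let $z^\star\in\mathcal P$ be its point.

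For a path of $\mathcal B$, define a \emph{credit} vector $g$ as the sum of:
\begin{itemize}
\item one unit at $\omega$ whenever the path leaves a node $b$ through a signal outcome $\omega$ of an AP in $F(b)$;
\item for each race $b$ on the path and each $a\in F(b)$, mass $p_\omega$ at every $\omega\in\Omega_a$ that is quiet at $b$;
\item one unit at $\bot_a$ if $a\in B$ is unprobed, or if $a$ has color $0$ and lies in $F(b)$ for no race $b$ on the path.
\end{itemize}
Comparing these three items with $y$, $u$ and $z^\star_\ell(\bot_a)$, and using ($*$), we get $z^\star_\ell\ge\theta'\,\E[g\one\{\text{never die}\}\mid\ell]$ in every coordinate.

Fix $z\ge0$ and let $w_\ell=\nabla G(z_\ell)\ge0$. Every path of $\mathcal B$ survives with probability at least $(1-\gamma)^H$, and $\theta'(1-\gamma)^H\ge1-\eps$. By~\eqref{eq:time}, $d_\ell\ge d(\tau)$. Therefore
\begin{multline}\label{eq:credit}
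\Phi(z)+\langle\nabla\Phi(z),z^\star\rangle\\
\ge(1-\eps)\,\E\big[d(\tau)\big(G(z_\ell)+\langle w_\ell,g\rangle\big)\big].
\end{multline}
Here and below, the expectation is over a random path of $\mathcal B$, and $\ell$ is the image of its leaf.

\vspace{1ex}
\noindent{\bf Step 6: The credit pays for the reward.}
We claim that
\begin{equation}\label{eq:pay}
f(Z)\le G(z_\ell)+(1+\eps)\langle w_\ell,g\rangle+\mathrm{Err},
\end{equation}
where $\mathrm{Err}\ge0$ and $\E\,\mathrm{Err}\le7\eps U$. Together with~\eqref{eq:trunc} and~\eqref{eq:credit}, this bounds the left side of~\eqref{eq:key} below by $\frac{1-\eps}{1+\eps}(\OPT-11\eps U)\ge\OPT-13\eps U$, as required.

Add the members of $Z$ one at a time to an independent multiset $R_{z_\ell}$. By (A1) and Lemma~\ref{lem:poisson}(a),
\[
f(Z)\le G(z_\ell)+\sum_{\omega\in Z}\min\{\Delta(\omega),w_\ell(\omega)\}.
\]
We split the sum into four classes, placing each element in the first class that applies.

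\emph{(i) Discarded elements.} These are the elements of miscolored APs, the outcomes of APs in $B'$, and the outcomes with $\delta'U<\Delta\le\delta U$. Bound their terms by $\Delta$. By Step~4 the expected total is at most $4\eps U$.

\emph{(ii) Elements that receive a unit of credit.} Bound their terms by $w_\ell$.

Every remaining element belongs to an active AP $a$ that appears in a plan and does not signal in its first plan. With quiet and loud referring to that first plan, let
\[
I_a=\sum_{\text{quiet }\omega\in\Omega_a}p_\omega w_\ell(\omega),\qquad
J_a=\sum_{\text{loud }\omega\in\Omega_a}p_\omega f(\omega).
\]
The credit $\langle w_\ell,g\rangle$ contains a term $I_a$, not yet used, for every active planned AP.

\emph{(iii) Quiet outcomes.} These have $\Delta\le\delta'U$, so their terms are at most $\phi_\ell(\omega)=\min\{w_\ell(\omega),\delta'U\}$. For each \emph{fixed} leaf $\ell'$ of $\mathcal T$, let
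\[
X_{\ell'}=\sum_a\big(\phi_{\ell'}(Y_a)-(1+\eps)\E\phi_{\ell'}(Y_a)\big),
\]
summed over the bulk probes of active APs. Since $e^x\le1+(1+\eps)x$ on $[0,\eps]$, the running value of $\exp(\eps X_{\ell'}/(\delta'U))$ is a supermartingale along $\pi_2$. Hence $\E X_{\ell'}^+\le\delta'U/\eps$. Summing over the at most $\bar n$ leaves and using~\eqref{eq:gaps} gives $\E X_\ell^+\le\eps U$ for the random leaf $\ell$.

The mean of $\phi_\ell$ on $\Omega_a$ is at most $I_a$ plus $\delta'U$ times the probability that $a$ is loud in its first plan. These probabilities sum to at most $\bar n$ on a path. So class (iii) costs at most $(1+\eps)I_a$ for each active AP probed in bulk, plus an error of mean at most $2\eps U$.

\emph{(iv) Defaults and loud outcomes of skipped APs.} If a skipped AP is never probed, then $w_\ell(\bot_a)\le I_a+J_a$ by (A2), and this $I_a$ was not used in (iii). If it is probed later, any outcome that is loud then was already loud in its first plan. Its term in this class then has conditional mean at most $J_a$. The expected error is therefore at most $\E\sum_{a\text{ skipped}}J_a$.

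Consider a race, and let $J$ be the sum of $p_\omega f(\omega)$ over the loud outcomes of its plan. It is left by a signal with probability at most $2\eta$, so it adds at most $2\eta J$ to this expected error. By~\eqref{eq:edge}, it adds at least $\theta J$ to $\E\sum_{\omega\in L}f(\omega)$, where $L$ is the final set of loud outcomes. That expectation is at most $n_LU$. The expected error is thus at most $2\eta n_LU/\theta\le\eps U$.

The errors total $7\eps U$, which proves~\eqref{eq:pay} and Lemma~\ref{lem:compress}.\hfill$\blacksquare$

\subsection{Optimality of the ratio}
An algorithm may use more or fewer probes than the optimum, so hardness for a fixed budget does not suffice. We use the following form of Feige's theorem~\cite{feige,flt}. For all constants $c_0,\eps>0$, given a set system and an integer $k$, it is NP-hard to distinguish two cases:
\begin{itemize}
\item[(Y)] some $k$ sets cover the universe;
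\item[(N)] for each $j\le c_0k$, any $j$ sets cover at most a $1-(1-1/k)^j+\eps$ fraction of it.
\end{itemize}

\begin{theorem}\label{thm:hard}
Consider the model of Section~\ref{sec:physical} with $c_\omega=1/K$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy that is computed and executed in randomized polynomial time guarantees a constant ratio above $1-1/e$.
\end{theorem}
\begin{IEEEproof}
Take $c_0=4$. We may assume $k\ge\eps^{-3}$, since otherwise enumeration decides the instance. The clients are the $n_0$ points of the universe. Let $K=\lceil ek/\eps\rceil$, and create $K$ APs of unlimited capacity for each set. Each AP is unblocked with probability $\eps$, and then offers rate $1/n_0$ to every client in its set. All other rates are zero. Together the defaults are worth at most $\eps$.

In case (Y), probe copies of each covering set until one is unblocked, giving up after $K$ probes. This earns at least $1-k/(\eps K)\ge1-1/e$ in expectation.

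In case (N), consider any policy. By Doob's maximal inequality, with probability at least $1-\eps K/(\eps k)^2\ge1-3\eps$, the first $i$ probes find at most $\eps i+\eps k$ unblocked APs for all $i\le K$. On this event, stopping at time $s\in[0,1]$ earns at most $\varphi(s)+O(\eps)$, where
\[
\varphi(s)=(1-s)(1-e^{-es}).
\]
This function is concave on $[0,1]$ and $\varphi'(1/e)=0$. So $\OPT\le(1-1/e)^2+O(\eps)$.

For small enough $\eps$, simulating a policy with a ratio above $1-1/e$ distinguishes the two cases.
\end{IEEEproof}

\section{The Online Setting}
We return to the model of Section~\ref{sec:physical}, with $c_\omega\le1/2$ and total rate at most one. The sets $\Omega_a$ are known and have size at most $l$. The probabilities are unknown and depend on a context in a finite set $\mathcal X$. The contexts $x_1,\dots,x_T$ are fixed in advance and revealed one per round. Rounds are independent. The $\alpha$-approximation regret $\mathsf{Reg}_\alpha(T)$ is $\alpha\sum_t\OPT(x_t)$ minus the expected total throughput, where $\OPT(x)$ is the adaptive optimum under context $x$.

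\subsection{The learning algorithm}
In each round, with probability $\eps$ the learner probes one uniformly random AP and records its outcome under the current context. Otherwise it forms the estimates $\hat p_\omega=(n_\omega+1)/(n_a+|\Omega_a|)$. Here $n_a$ counts the records of $a$ under this context, and $n_\omega$ counts those equal to $\omega$. It then probes and schedules by the policy of Theorem~\ref{thm:linear} for $\hat p$.

\subsection{Regret analysis}
\begin{theorem}\label{thm:online}
For $\alpha=1-1/e-3\eps$, the learner satisfies
\[
\mathsf{Reg}_\alpha(T)\le4\eps^{-2}|\mathcal X|N^2l\,(1+\ln T).
\]
\end{theorem}
\begin{IEEEproof}
Consider the $j$th occurrence of a context. Let $P$ and $\hat P$ be the true and estimated laws of $(Y_a)_a$, and let $D=\|\sqrt P-\sqrt{\hat P}\|_2$. The throughput of a fixed probing and scheduling rule, averaged over its coins, is a function $R\in[0,1]$ of $(Y_a)_a$. The triangle inequality gives $|\sqrt{\E_PR}-\sqrt{\E_{\hat P}R}|\le D$.

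Apply this to the computed policy and to the true optimal policy. With $\alpha'=1-1/e-\eps$, the true value $\hat r$ of the computed policy satisfies $\sqrt{\hat r}\ge\sqrt{\alpha'\OPT}-2D$. Hence
\[
\hat r\ge(1-\eps)\alpha'\OPT-4D^2/\eps .
\]
Since $(1-\eps)^2\alpha'\ge\alpha$, the round adds at most $4\,\E D^2/\eps$ to the regret.

Squared Hellinger distance is subadditive over products and is bounded by the $\chi^2$ divergence. Thus
\[
D^2\le\sum_a\Big(\sum_{\omega\in\Omega_a}p_\omega^2/\hat p_\omega-1\Big).
\]
A binomial variable $X$ with parameters $(k,p)$ satisfies $\E\frac1{X+1}\le\frac1{(k+1)p}$. Applied to $n_\omega$, this bounds the mean of the $a$th term, given $n_a$, by $l/(n_a+1)$. Applied to $n_a$, which has parameters $(j-1,\eps/N)$, it gives $\E D^2\le N^2l/(\eps j)$. Summing over $j$ and the contexts completes the proof.
\end{IEEEproof}

\begin{remark}
The logarithmic rate relies on the slack in $\alpha$, which pays for exploration. It is not a bound on regret with $\alpha=1$.
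\end{remark}

\section{Conclusion}
We have shown that $1-1/e$ is the approximation threshold for adaptive probing and scheduling with many clients. The multiplicative overhead, adaptive stopping, random probing times and the use of unprobed APs together cost nothing in the ratio beyond what maximum coverage already costs. Two questions remain open. One is whether the ratio can be reached in time polynomial in $1/\eps$. The other is whether it can be exceeded when each AP serves only one client, since our hardness proof uses APs of large capacity.

\end{document}
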